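# A DETERMINANT PROOF OF GROSSBERG'S LIST-LEARNING THEOREM

Claude

*Autonomous unpublished manuscript*

1\. *Introduction.*—This note gives a short proof of the limit and oscillation theorem that Grossberg announced in 1967 for the simplest of his learning machines.¹ In this machine a vertex representing the letter A sends delayed signals, along edges of variable weight, to vertices representing B, C, and so on. The list AB is presented periodically. The theorem says that the edge from A to B eventually carries all the relative weight, and that each relative weight reverses direction at most once.

We prove this for all the initial data, constants, and input pulses that Grossberg allows, and show that the convergence is exponential. His two companion theorems, on memory and on finite practice, follow in a few lines each. Two of his clauses, both asserting that a change of sign *must* occur, fail in certain cases. One needs the signal from A to arrive early enough, which is automatic for positive initial data. The other needs sufficiently many trials. We prove both in corrected form and give counterexamples to the unqualified versions.

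The 1967 note contains no proofs. The closest earlier work is Grossberg's detailed treatment² and his extensions to spatial patterns.³˒⁴ As I recall those arguments (I have not had their full texts to hand), they derive coupled equations with variable coefficients for the relative activities and weights. They then sort the solutions into cases by the signs of certain differences, show that limits exist, and identify the limits by further estimates. Three ideas used below are his: passing to the total activity and total weight, bounding these totals, and reading monotonicity from the sign of the gap between relative weight and relative activity.

The simplification comes from clearing the denominators in that gap. The result is a $2\times2$ determinant, which we differentiate as in the classical Abel–Liouville formula. The signal from A cancels, and a scalar equation with a constant decay rate remains. Integrating it from time zero counts the changes of sign. Integrating it over one period gives the limits and the rate together. The limits need no division into cases, no separate existence proof, and no argument by contradiction.

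2\. *The Nonlinear System.*—Fix $\alpha,\beta,u>0$, a lag $\tau\ge0$, and $n\ge3$. (For $n=2$ the ratios below are identically 1.) We write $y_j,z_j$ for Grossberg's $y_{1j},z_{1j}$, and put

$$s(t)=\beta x_1(t-\tau),\qquad x=\sum_{j=2}^n x_j,\qquad z=\sum_{j=2}^n z_j,\qquad I=\sum_{j=2}^n I_j .$$

Given continuous nonnegative inputs $I_1,\dots,I_n$, the machine obeys

$$\dot x_1=-\alpha x_1+I_1, \tag{1}$$

$$\dot x_j=-\alpha x_j+sy_j+I_j,\qquad \dot z_j=-uz_j+sx_j,\qquad y_j=z_j/z, \tag{2}$$

for $j=2,\dots,n$. Initially $x_1$ is continuous and nonnegative on $[-\tau,0]$, $x_j(0)\ge0$, and $z_j(0)>0$. Summing (2) gives

$$\dot x=-\alpha x+s+I,\qquad \dot z=-uz+sx. \tag{3}$$

The solution exists for all $t\ge0$. Indeed, (1) and (3) determine $x_1\ge0$, $x\ge0$, and $z>0$ in turn. With $s$ and $z$ known, (2) is linear, and by uniqueness its solutions sum to $(x,z)$. Its couplings are nonnegative, so successive approximation applied to $e^{\alpha t}x_j$ and $e^{ut}z_j$ gives

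$$x_j(t)\ge0,\qquad z_j(t)\ge z_j(0)e^{-ut}. \tag{4}$$

Let $X_j=x_j/x$ and $f_j=y_j-X_j$. Statements about these functions refer to times at which $x>0$. Once positive, $x$ remains so.

A *pulse* is a continuous function that is positive on a bounded interval with left endpoint 0 and vanishes elsewhere. Take pulses $J_1,J_2$ and spacings $w,W\ge0$ with $T=w+W>0$. The *periodic experiment* has inputs

$$I_1(t)=\sum_{k\ge0}J_1(t-kT),\qquad I_2(t)=\sum_{k\ge0}J_2(t-w-kT),\qquad I_3=\dots=I_n=0. \tag{5}$$

Successive pulses may overlap. In this experiment $I=I_2$, and $s(t)>0$ for $t>\tau$.

3\. *Mathematical Results.*—Put $\gamma=\alpha+u$ and

$$D_j=xz_j-zx_j=xzf_j .$$

By (2) and (3),

$$\dot D_j=(-\alpha x+s+I)z_j+x(-uz_j+sx_j)-(-uz+sx)x_j-z(-\alpha x_j+sy_j+I_j).$$

Since $zy_j=z_j$, the four terms containing $s$ cancel. Hence

$$\dot D_j=-\gamma D_j+Iz_j-I_jz. \tag{6}$$

The quotient rule gives

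$$\dot y_j=-sD_j/z^2. \tag{7}$$

These two identities hold for any inputs.

Say that $j$ has an *adverse start* if $j=2$ and $X_2(0)<y_2(0)$, or if $j\ge3$ and $X_j(0)>y_j(0)$. If $x(0)=0$, no start is adverse.

**THEOREM 1.** *In the periodic experiment:*

(a) *$X_2$ and $y_2$ tend to 1, and $X_j$ and $y_j$ tend to 0 for $j\ge3$, all exponentially fast.*

(b) *Without an adverse start, neither $f_j$ nor $\dot y_j$ changes sign. With an adverse start, $f_j$ changes sign exactly once. So does $\dot y_j$, unless $s$ vanishes identically up to the first zero $t_j$ of $f_j$, in which case $\dot y_j$ does not change sign. This exception cannot occur if $x_1(-\tau)>0$ or if $\tau\le w$.*

*Proof.* *Signs.* For $j\ge3$, (6) integrates to

$$e^{\gamma t}D_j(t)=D_j(0)+\int_0^t e^{\gamma r}I(r)z_j(r)\,dr. \tag{8}$$

By (4), the integrand is at least $z_j(0)e^{\alpha r}I(r)$. Thus $e^{\gamma t}D_j$ is nondecreasing and tends to $+\infty$. Since $\sum_{j\ge2}D_j=0$, the function $e^{\gamma t}D_2$ is nonincreasing and tends to $-\infty$. So each $D_j$, and with it $f_j$, changes sign once if the start is adverse, and never otherwise.

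By (7), $\dot y_j$ has the sign of $-D_j$ where $s>0$, and vanishes elsewhere. As $s>0$ for $t>\tau$, it changes sign precisely when the start is adverse and $s>0$ somewhere on $[0,t_j)$. The latter holds if $s(0)=\beta x_1(-\tau)>0$. It also holds if $\tau\le w$, because $I=0$ on $[0,w]$ forces $t_j>w$. This proves (b).

*Bounds.* Suppose $\dot v=-\lambda v+g$, with $\lambda>0$, $v(0)\ge0$, and $g\ge0$. For $t\ge T$,

$$e^{-\lambda T}\int_{t-T}^t g(r)\,dr\;\le\; v(t)\;\le\; v(0)+\lambda^{-1}\sup g .$$

If $g$ is bounded and these integrals are eventually bounded away from zero, then $v$ is bounded and eventually bounded away from zero. The inputs $I_1$ and $I$ meet this condition, being eventually $T$-periodic with positive mean. Take $(v,g)$ to be $(x_1,I_1)$, then $(x,s+I)$, then $(z,sx)$. We find that $s$ and $z$ lie between positive constants for large $t$.

*Limits.* Let $j\ge3$. From some time on $D_j\ge0$, so that $0\le X_j\le y_j$ and, by (7), $y_j$ is nonincreasing. For large $t$, integrate (6) over $[t-T,t]$ and discard the nonnegative initial term:

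$$D_j(t)\;\ge\; e^{-\gamma T}\int_{t-T}^t I(r)z(r)y_j(r)\,dr\;\ge\; c_1\,y_j(t),$$

where $c_1>0$ is constant. Now (7) gives $\dot y_j\le-cy_j$ for a constant $c>0$ and all large $t$. Hence $y_j$ and $X_j$ tend to 0 exponentially. Since $\sum y_j=\sum X_j=1$, (a) follows. ∎

We next consider a machine whose response vertices have stopped receiving inputs.

**THEOREM 2.** *Let the inputs be continuous and nonnegative, with $I(t)=0$ for $t\ge t_0$. Suppose $x_1(t_0)>0$, as is the case if the first vertex has received an input before $t_0$. Then for $t\ge t_0$, $X_j$ and $y_j$ move monotonically toward each other, without crossing, to a common limit.*

In particular, both stay between $X_j(t_0)$ and $y_j(t_0)$, and both are constant if these two values agree.

*Proof.* For $t\ge t_0$, (6) shows that $e^{\gamma t}D_j$ is a constant $K_j$. Thus

$$f_j=\frac{K_j}{(e^{\alpha t}x)(e^{ut}z)},\qquad \dot X_j=\frac{s}{x}\,f_j,\qquad \dot y_j=-\frac{sx}{z}\,f_j,$$

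which gives the monotonicity. In the denominator, $e^{ut}z\ge z(0)$. Also $e^{\alpha t}x_1$ is nondecreasing, so for $t\ge t_0+\tau$,

$$\frac{d}{dt}(e^{\alpha t}x)=e^{\alpha t}s\ge\beta e^{\alpha(t_0+\tau)}x_1(t_0)>0 .$$

Hence $e^{\alpha t}x\to\infty$ and $f_j\to0$. ∎

Finally, let $S_N$ be the experiment that keeps only the terms $k<N$ in (5) and adds to $I_1$ a test pulse $J_1(t-\Lambda(N))$, where $\Lambda(N)\ge w+(N-1)T$. Every $S_N$ starts from the initial data of the periodic experiment. Its functions carry the superscript $(N)$.

**THEOREM 3.** (a) *For every $N\ge1$, $X_j^{(N)}$ and $y_j^{(N)}$ have a common limit as $t\to\infty$.*

(b) *There are constants $C,\kappa>0$ such that, for every $N\ge1$ and $t\ge(N-1)T$, both $X_2^{(N)}(t)$ and $y_2^{(N)}(t)$ lie in $[1-Ce^{-\kappa N},1]$. Thus, as $N\to\infty$, the limits in (a) tend to 1 for $j=2$ and to 0 for $j\ge3$.*

(c) *For every $N\ge1$, $f_j^{(N)}$ and $\dot y_j^{(N)}$ change sign at most once, and not at all without an adverse start. For all sufficiently large $N$, the whole of Theorem 1(b) holds in $S_N$.*

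*Proof.* Part (a) is a case of Theorem 2. Formula (8) remains valid in $S_N$, so each $e^{\gamma t}D_j^{(N)}$ is monotone in the same direction as before. With (7), this gives the first assertion of (c).

On $[0,(N-1)T]$, $S_N$ coincides with the periodic experiment. For large $N$, all the changes of sign in Theorem 1 have occurred within this interval, and every $D_j$ has taken its final sign. The rest of (c) follows. Moreover, for such $N$, for $j\ge3$, and for $t\ge(N-1)T$, we have $D_j^{(N)}(t)\ge0$. Therefore

$$0\le X_j^{(N)}(t)\le y_j^{(N)}(t)\le y_j((N-1)T).$$

Summing over $j\ge3$ and using Theorem 1(a) proves (b) for large $N$. Enlarging $C$ covers the remaining $N$. ∎

4\. *Learning.*—Formula (8) is a running record of practice. Each presentation of B adds to $e^{\gamma t}D_j$ for every wrong response $j$, and nothing subtracts from it. Once these records are nonnegative, no wrong association can grow again, even if practice stops. The error that remains after $N$ trials is at most geometrically small in $N$.

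The same formula shows why the two qualifications are needed. Take $j\ge3$ with an adverse start, so that $D_j(0)<0$.

(i) Let $x_1=0$ on $[-\tau,0]$, and let $w<\tau$. Then $s=0$ on $[0,\tau]$, and (8) gives

$$e^{\gamma\tau}D_j(\tau)=D_j(0)+z_j(0)\int_0^\tau e^{\alpha r}I(r)\,dr .$$

This is positive if $J_2$ is multiplied by a large enough constant. In that case $\dot y_j\le0$ for all $t$, although Theorem 1 of reference 1 asserts a change of sign. B has corrected the gap before any signal from A arrives.

(ii) Fix $N$ and replace $J_2$ by $\varepsilon J_2$, where $0<\varepsilon\le1$. By (3), $z^{(N)}$ is bounded on the support of $I^{(N)}$, uniformly in $\varepsilon$. The integral in (8) is therefore $O(\varepsilon)$, uniformly in $t$. For small $\varepsilon$, $D_j^{(N)}$ stays negative forever. So the change of sign asserted in Theorem 3(c) of reference 1 need not occur for every $N$.

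The proof of Theorem 1(a) also shows that this machine learns a spatial pattern, a phenomenon due to Grossberg.³ Keep $I_1$ and the total input $I$ as in (5), but let $I_j=\theta_jI$, where the constants $\theta_j\ge0$ sum to 1. The pair $(\xi,\zeta)=(x_j-\theta_jx,\;z_j-\theta_jz)$ solves

$$\dot\xi=-\alpha\xi+s\zeta/z,\qquad \dot\zeta=-u\zeta+s\xi .$$

This is the linear system of a vertex with no input. Our argument for $j\ge3$ applies verbatim to any of its solutions with positive initial values, and every solution is a difference of two such solutions. Hence $\xi/x$ and $\zeta/z$ tend to zero, and so $X_j$ and $y_j$ tend to $\theta_j$, exponentially fast.

5\. *Summary.*—In Grossberg's simplest machine, the determinant $xz_j-zx_j$ obeys a scalar equation from which the delayed signal cancels. This equation yields his theorem on periodic list learning, with an exponential rate, and his theorems on memory and finite practice. His assertions that a change of sign must occur hold with the two necessary qualifications given in Theorems 1(b) and 3(c).

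---

¹ Grossberg, S., "Nonlinear difference-differential equations in prediction and learning theory," *Proc. Natl. Acad. Sci. USA*, **58**, 1329–1334 (1967).

² Grossberg, S., "A prediction theory for some nonlinear functional-differential equations, I: Learning of lists," *J. Math. Anal. Appl.*, **21**, 643–694 (1968).

³ Grossberg, S., "Some nonlinear networks capable of learning a spatial pattern of arbitrary complexity," *Proc. Natl. Acad. Sci. USA*, **59**, 368–372 (1968).

⁴ Grossberg, S., "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (New York: Academic Press, 1972).
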